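# LOCAL CONVERGENCE OF THE UNMODIFIED INTERIOR POINT METHOD FOR MPCCs, WITH OR WITHOUT RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior point method of Raghunathan and Biegler for mathematical programs with complementarity constraints (MPCCs) relaxes the constraints and modifies the Newton step. We show that neither device is needed for fast local convergence. We assume strong stationarity, MPCC-LICQ, a second order sufficient condition, and strict complementarity for the ordinary bounds and the biactive pairs. The starting point must lie near a primal-dual solution and satisfy conditions that a simple initialization enforces. With parameters chosen suitably from the residuals, the standard primal-dual step and fraction-to-the-boundary rule converge Q-quadratically. This holds even without relaxation, when every barrier problem is infeasible. With one step per barrier parameter, the schedule $\mu_{k+1}=\mu_k^\nu$ for $1<\nu<2$, the fraction $1-\mu_k$ and the relaxation $t_k=\chi\mu_k^\theta$, the primal iterates converge superlinearly for every $\chi\ge0$ and $\theta>0$. The multipliers converge unless all pairs are biactive, $\nu\le\sqrt2$ and $t_k=\mathcal O(\mu_k^\nu)$, in which case they diverge. An example shows that the modified step, used with a step length in place of a projection, can stall arbitrarily close to a solution.

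**Key words.** Barrier method, MPCC, fraction-to-the-boundary rule, quadratic convergence.

## 1. Introduction.

We consider the problem

$$\min_{x,w,y}\ f(x,w,y)\quad\text{s.t.}\quad h(x,w,y)=0,\quad x\ge0,\quad 0\le w\perp y\ge0, \tag{1.1}$$

with $x\in\mathbb R^n$, $w,y\in\mathbb R^m$ and $m\ge1$. An interior point solver treats it as the nonlinear program (NLP)

$$\min_{x,w,y,s}\ f(x,w,y)\quad\text{s.t.}\quad h(x,w,y)=0,\quad Wy+s=t\mathbf 1,\quad x,w,y,s\ge0. \tag{1.2}$$

For $t=0$ the two problems are equivalent, but (1.2) then has no strictly feasible point. There is no central path, the Mangasarian–Fromovitz constraint qualification (MFCQ) fails, and the primal-dual Newton matrix is singular at the solution.

Raghunathan and Biegler [9] answer these difficulties with two devices. They take $t$ proportional to the barrier parameter $\mu$, and they stabilize the Newton matrix in the manner of Vicente and Wright [11]. They prove quadratic convergence when the new iterate is obtained by projection onto the bounds. They also record three observations that their analysis does not cover. Benson *et al.* [1] had obtained good results with $t=0$. Their own code, IPOPT-C, solved most test problems with $t=\mu^{0.9}$. That code also replaced the projection by the fraction-to-the-boundary rule, and its step lengths appeared to tend to one quickly.

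These observations suggest asking what the iteration does when the stabilization is removed and $t$ is left free. We answer this locally, under the regularity assumptions of [9] and explicit conditions on the starting point.

When the parameters are chosen suitably from the residuals, the iterates converge Q-quadratically, and $t=0$ is allowed (Theorem 4.2). The parameter rule of [9] also gives Q-quadratic convergence without stabilization or projection (Corollary 4.3). For the schedule of IPOPT-C, with $\mu_{k+1}=\mu_k^\nu$, $1<\nu<2$ and $t_k=\chi\mu_k^\theta$, Theorem 4.4 gives the following classification. We read $\theta=\infty$ when $\chi=0$, and call a pair biactive if both its variables vanish at the solution.

| Relaxation | Pairs | Primal error | Multipliers |
|---|---|---|---|
| $\theta\le1$ | any | $\Theta(t_k)$ | converge |
| $\theta>1$ | not all biactive | $\mathcal O(k\mu_k)$, attained | converge |
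| $\theta>1$ | all biactive | $\Theta(\mu_k)$ | converge iff $\theta<\nu$ or $\nu>\sqrt2$ |

The second row is the least expected. There the barrier problems are either infeasible or have multipliers exceeding $\mu/t\to\infty$ [9, Lemma 2.7]. The explanation is that every step is cut short by the boundary. Each cut leaves some pair in a position that forces the next cut, and the cuts keep the residual $Wy+s$ proportional to $\mu$. That residual does the work of both devices.

Fast convergence of the unmodified method is classical under linear independence of the active gradients [3, 15]. Ralph and Wright [10] and Wright [14] treat dependent gradients under MFCQ and a centrality condition. Vicente and Wright [11] remove centrality by stabilizing the step. For MPCCs, DeMiguel *et al.* [2] and Leyffer *et al.* [6] obtain superlinear convergence by changing the problem so that it is regular in the limit. The recent solver CCOpt [8] refers to the stabilized theory of [9] for its local convergence. Fletcher *et al.* [4] prove quadratic convergence of SQP on the unrelaxed NLP. We know of no published counterpart for the unmodified interior point method.

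The closest work on the multipliers is that of Haeser, Hinder and Ye [5], which extends Mizuno, Todd and Ye [7]. They show, under convexity or star-convexity hypotheses, that multipliers stay bounded when infeasibility is kept proportional to $\mu$. That proportionality is a hypothesis in their work, and they do not derive convergence rates. In the second row of the table it is produced by the step length rule itself.

Section 2 gives the assumptions and an error bound, and §3 states the algorithm. The convergence results are proved in §4. Two examples follow in §5, and §6 concludes.

**Notation.** All norms are maximum norms, $\mathbf 1$ is a vector of ones, and $W=\operatorname{diag}(w)$, with $X,Y,Z$ defined likewise. Vector iterates carry superscripts and scalar sequences carry subscripts. A superscript $+$ denotes the next iterate. Positive constants $c$ and $C$ may change from line to line and never depend on the iteration.

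## 2. Preliminaries.

Let $\bar z=(\bar x,\bar w,\bar y)$ be feasible for (1.1). The algorithm is symmetric in $w_i$ and $y_i$, so we may rename variables to have $\bar w=0$. Put

$$J=\{i:\bar y_i>0\},\qquad D=\{i:\bar y_i=0\}.$$

Thus $D$ indexes the biactive pairs. The following conditions are implied by Assumptions (A) of [9].

**Assumptions (A)**

(A1) The second derivatives of $f$ and $h$ are Lipschitz continuous near $\bar z$.

(A2) The columns of $\nabla h(\bar z)$ and the unit vectors of the vanishing components of $\bar z$ are linearly independent (MPCC-LICQ). There are multipliers with $\nabla f(\bar z)+\nabla h(\bar z)\bar\lambda_h=(\bar\lambda_x,\bar\lambda_w,\bar\lambda_y)$, where the right side vanishes on the positive components of $\bar z$. The Hessian of $f+\bar\lambda_h^Th$ at $\bar z$ is positive definite on the subspace of vectors that are orthogonal to $\nabla h(\bar z)$ and vanish wherever $\bar z$ does.

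(A3) $\bar\lambda_{x,j}>0$ if $\bar x_j=0$, and $\bar\lambda_{w,i},\bar\lambda_{y,i}>0$ if $i\in D$.

No sign is imposed on $\bar\lambda_{w,i}$ for $i\in J$.

Write $z=(x,w,y,s)$, $\lambda_z=(\lambda_x,\lambda_w,\lambda_y,\lambda_s)$ and $u=(z,\lambda_h,\lambda_{cc},\lambda_z)$. We call $u$ *interior* if $(z,\lambda_z)>0$. Define

$$\mathcal L=f+\lambda_h^Th+\lambda_{cc}^T(Wy+s)-\lambda_z^Tz,\qquad F(u)=\big(\nabla_z\mathcal L,\ h,\ Wy+s,\ Z\lambda_z\big).$$

Let $z^*=(\bar z,0)$, and let $\mathcal S$ be the affine set of points with

$$z=z^*,\quad \lambda_h=\bar\lambda_h,\quad\lambda_x=\bar\lambda_x,\quad\lambda_y=\bar\lambda_y,\quad\lambda_w=\bar\lambda_w+\bar Y\lambda_{cc},\quad\lambda_s=\lambda_{cc}.$$

Then $F=0$ on $\mathcal S$. The points of $\mathcal S$ with $\lambda_z\ge0$ are the primal-dual solutions at $z^*$. Such a point is *strictly complementary* if $z^*+\lambda_z>0$, which by (A3) holds for all large $\lambda_{cc}$. We fix any strictly complementary solution $u^*$. Let $N$ and $B$ index the zero and the positive components of $z^*$. We abbreviate the components of $\lambda_z$ by $\lambda_j$.

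The analysis uses the quantities

$$\rho=\|F(u)\|,\qquad e=\|z-z^*\|,\qquad g_i=w_iy_i+s_i,\qquad \underline g=\min_i g_i,\qquad \phi=\max_{i\in D}\frac{w_iy_i}{g_i},$$

where $\phi=0$ if $D$ is empty.

The degeneracy of (1.2) can be described explicitly. Let $v^i(z)$ be the vector whose components $\lambda_{cc,i},\lambda_{s,i},\lambda_{w,i},\lambda_{y,i}$ are $1,1,y_i,w_i$, and whose other components are zero. Moving along $v^i(z)$ does not change $\nabla_z\mathcal L$. Hence the only nonzero entries of $F'(u)v^i(z)$ are $s_i$, $w_iy_i$ and $w_iy_i$, in the last block. For $z\ge0$ this gives

$$\Big\|F'(u)\sum_ia_iv^i(z)\Big\|\le\max_i|a_i|g_i. \tag{2.1}$$

Let $Q$ be the subspace of vectors with zero $\lambda_{cc}$ component. Let $u^\circ$ be the point of $\mathcal S$ with $u-u^\circ\in Q$.

**Lemma 2.1 (Error bound).** *Suppose Assumptions* (A) *hold. For all $u$ near $u^*$,*

$$\|F'(u)q\|\ge c\|q\|\quad(q\in Q),\qquad c\|u-u^\circ\|\le\rho\le C\|u-u^\circ\|.$$

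*Proof.* Let $q\in Q$ satisfy $F'(u^*)q=0$, and let $q_z$ be its primal part. By strict complementarity, the last block shows that $q_z$ vanishes on $N$ and that the $\lambda_z$ part of $q$ vanishes on $B$. The second block shows that $q_z$ is orthogonal to $\nabla h(\bar z)$. Multiplying the first block by $q_z$ now gives $q_z^T\nabla_{zz}\mathcal L\,q_z=0$. The terms $\lambda_{cc,i}w_iy_i$ do not contribute, since the $w$ part of $q$ is zero. Thus $q_z=0$ by (A2), and the first block and MPCC-LICQ give $q=0$. The first estimate follows by continuity. The second follows from

$$F(u)=F(u)-F(u^\circ)=F'(u^*)(u-u^\circ)+\mathcal O(\|u-u^*\|\,\|u-u^\circ\|).\qquad\square$$

At interior points near $u^*$ we therefore have

$$c\,g_i\le e\le C\rho,\quad 0<g_i\le\rho,\quad z_j=\mathcal O(\rho)\ (j\in N),\quad\lambda_j=\mathcal O(\rho)\ (j\in B),\quad\phi\le C\rho^2/\underline g. \tag{2.2}$$

## 3. Algorithm.

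The standard primal-dual direction $d$ for (1.2) solves

$$F'(u)d=-F(u)+(0,\,0,\,t\mathbf 1,\,\mu\mathbf 1). \tag{3.1}$$

**Algorithm 1.** Given an interior point $u^0$, do the following for $k=0,1,\dots$

1. Choose $\mu=\mu_{k+1}\ge0$, $t=t_{k+1}\ge0$ and $\tau=\tau_{k+1}\in(0,1)$.
2. Solve (3.1) at $u=u^k$.
3. Let $\alpha=\alpha_{k+1}$ be the largest number in $(0,1]$ with $(z,\lambda_z)+\alpha(dz,d\lambda_z)\ge(1-\tau)(z,\lambda_z)$.
4. Set $u^{k+1}=u^k+\alpha d$.

Steps 2–4 form the inner iteration of IPOPT-C [9, §5.1], with the modification switched off and without the line search. We write

$$\varepsilon=\mu+t,\qquad\omega=1-\tau,\qquad\beta=1-\alpha,\qquad\hat u=u+d.$$

The last two blocks of (3.1) read

$$y_i\hat w_i+w_i\hat y_i+\hat s_i=t+w_iy_i, \tag{3.2}$$

$$\lambda_j\hat z_j=\mu-z_j\,d\lambda_j,\qquad\text{or equivalently}\qquad z_j\hat\lambda_j=\mu-\lambda_j\,dz_j. \tag{3.3}$$

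The *ratio* of a component of $(z,\lambda_z)$ is its value at $\hat u$ divided by its value at $u$. Let $r$ be the least ratio. If $r\ge\omega$, then $\alpha=1$. Otherwise

$$\beta=\frac{\omega-r}{1-r}, \tag{3.4}$$

and a component with ratio $r$ is multiplied by exactly $\omega$ in step 4.

## 4. Local convergence.

We first estimate a single step. We then treat parameters chosen from the residuals, and finally the schedule of IPOPT-C.

### 4.1. One step.

As in [11, 14], we separate the part of the step that lies in the near null space of the Newton matrix. The vectors $v^i(z)$ allow this to be done pair by pair.

**Lemma 4.1 (Bounds on the step).** *Suppose Assumptions* (A) *hold. There are $\delta,C>0$ with the following property. Let $u$ be interior, and let $\|u-u^*\|$, $\varepsilon/\underline g$, $\phi$ and $\omega$ be at most $\delta$. Put $\Delta=\rho+\varepsilon/\underline g+\phi$. Then $F'(u)$ is nonsingular and the following hold.*

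(a) *We have $d=q+\sum_ia_iv^i(z)$ with $a=d\lambda_{cc}$ and $\|q\|\le C\rho$. Moreover,*

$$\|d\|\le C\Delta,\qquad\|\hat z-z^*\|\le C(\rho^2+\varepsilon),\qquad\phi\le C(\|d\|+\rho+\varepsilon/\underline g).$$

(b) *All ratios are at least $-C\rho$, except possibly those of $w_i$ and $s_i$ for $i\in J$. Moreover, $\beta\le\omega+C(\rho+\varepsilon/\underline g)$ and $\alpha\ge3/4$.*

(c) *The new iterate satisfies*

$$e^+\le\beta e+C(\rho^2+\varepsilon),\qquad\rho^+\le\beta\rho+\varepsilon+C(e+\rho^2+\varepsilon)\Delta,\qquad g_i^+=\beta g_i+\alpha t+\alpha^2dw_i\,dy_i.$$

*Proof.* For small $\delta$, the $\lambda_j$ with $j\in N$ and the $z_j$ with $j\in B$ are bounded away from zero. Also $\varepsilon\le\underline g\le\rho$, and $s_i\ge g_i/2$ for $i\in D$.

*(A) Size of the step.* Let $d$ solve (3.1). Put $a=d\lambda_{cc}$ and $q=d-\sum_ia_iv^i(z)\in Q$. Lemma 2.1 and (2.1) give

$$\|q\|\le C\big(\rho+\varepsilon+\max_i|a_i|g_i\big). \tag{4.1}$$

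Use (3.3) to eliminate $\hat w_i$ and $\hat s_i$ from (3.2). For $i\in D$ eliminate $\hat y_i$ as well. For $i\in J$ use instead $w_i\hat y_i-w_iy_i=w_i\,dy_i=\mathcal O(g_i\|q\|)$. We obtain

$$\begin{aligned}a_i\Big(\frac{s_i}{\lambda_{s,i}}+\frac{w_iy_i^2}{\lambda_{w,i}}\Big)&=\mathcal O(\varepsilon+g_i\|q\|),&&i\in J,\\ a_i\Big(\frac{s_i}{\lambda_{s,i}}+\frac{w_iy_i^2}{\lambda_{w,i}}+\frac{w_i^2y_i}{\lambda_{y,i}}\Big)&=-w_iy_i+\mathcal O(\varepsilon+g_i\|q\|),&&i\in D.\end{aligned} \tag{4.2}$$

In both lines the coefficient of $a_i$ lies between $cg_i$ and $Cg_i$. Hence

$$\max_i|a_i|g_i\le C(\varepsilon+\rho^2+\rho\|q\|),$$

and (4.1) gives $\|q\|\le C\rho$. For the homogeneous system the same calculation gives $\|q\|\le C\rho\|q\|$, so $q=0$ and then $a=0$. Thus $F'(u)$ is nonsingular. Dividing (4.2) by $g_i$ gives the bounds on $\|d\|$ and $\phi$, together with

$$|a_i|\le C(\rho+\varepsilon/\underline g),\qquad i\in J. \tag{4.3}$$

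Since $F(u^\circ)=0$, Taylor's theorem gives $F'(u)(u+d-u^\circ)=\mathcal O(\rho^2+\varepsilon)$. The vector $u+q-u^\circ$ lies in $Q$ and has primal part $\hat z-z^*$. By Lemma 2.1, (2.1) and the bound on $|a_i|g_i$, its norm is $\mathcal O(\rho^2+\varepsilon)$. This proves (a).

*(B) The ratios.* The ratios of $z_j$ for $j\in B$ and of $\lambda_j$ for $j\in N$ are $1+\mathcal O(\Delta)$, and so exceed $1/2$. By (3.3), the ratios of $\lambda_j$ for $j\in B$ are at least $-C\rho$.

Let $z_j$ be a component of $x$ that vanishes at $z^*$, or a variable of a biactive pair. Then $d\lambda_j=\mathcal O(\rho)$, because $a$ is bounded and $w_i,y_i=\mathcal O(\rho)$ for $i\in D$. Hence

$$\lambda_j\hat z_j=\mu+\mathcal O(\rho z_j), \tag{4.4}$$

and the ratio is at least $-C\rho$. For $i\in D$, (3.2) and (4.4) give

$$\hat s_i\ge\tfrac12w_iy_i-C\rho\mu. \tag{4.5}$$

Since $\mu\le g_i\le2s_i$, the ratio of $s_i$ is at least $-C\rho$. Finally, for $i\in J$, (3.3) and (4.3) bound the ratios of $w_i$ and $s_i$ below by $-C(\rho+\varepsilon/\underline g)$. Now (b) follows from (3.4).

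*(C) The new iterate.* The bound on $e^+$ follows from $z^+=\beta z+\alpha\hat z$. Since $F$ is affine in the multipliers,

$$F(u^+)=\beta F(u)+\alpha(0,0,t\mathbf 1,\mu\mathbf 1)+\mathcal O(\|dz\|\,\|d\|).$$

Together with $\|dz\|\le e+\|\hat z-z^*\|$, this gives the bound on $\rho^+$. The formula for $g_i^+$ is the exact expansion of a quadratic. $\square$

### 4.2. Parameters chosen from the residuals.

The first result allows $t_k=0$ for all $k$. When $D$ is empty, it applies from every interior point near $u^*$.

**Theorem 4.2 (Quadratic convergence).** *Suppose Assumptions* (A) *hold, let $K\ge1$, and let*

$$K^{-1}\rho_k\le1-\tau_{k+1}\le K\rho_k,\qquad\mu_{k+1}+t_{k+1}\le K\rho_k\,\underline g_k. \tag{4.6}$$

*If $u^0$ is interior and $\|u^0-u^*\|$ and $\phi_0$ are sufficiently small, then Algorithm 1 is well defined and $1-\alpha_{k+1}=\mathcal O(\rho_k)$. The iterates converge Q-quadratically to a strictly complementary solution $u^{**}\in\mathcal S$.*

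*Proof.* Put $\psi=\rho+\phi$, and consider a step to which Lemma 4.1 applies. By (4.6),

$$\|d\|\le C\psi,\qquad\beta\le C\rho,\qquad\rho^+\le C\rho\psi.$$

To bound $\phi^+$, let $i\in D$. Since $\mu\le K\rho g_i$, (4.4) gives $w_i^+\le C\rho(w_i+g_i)$ and $y_i^+\le C\rho(y_i+g_i)$. Therefore

$$w_i^+y_i^+\le C\rho^2(w_iy_i+\rho g_i).$$

By (4.5), $s_i^+\ge\alpha\hat s_i\ge\frac14w_iy_i-C\rho^2g_i$. By step 3 of the algorithm, $s_i^+\ge\omega s_i\ge\rho g_i/(2K)$. These two bounds give $w_iy_i+\rho g_i\le Cs_i^+$. Hence $\phi^+\le C\rho^2$, and

$$\psi^+\le C\psi^2,\qquad\|u^+-u\|\le C\psi.$$

If $\|u^0-u^*\|$ and $\phi_0$ are small, induction shows that $\psi_k$ is at least halved at each step and that Lemma 4.1 always applies. The iterates converge to a point $u^{**}$ near $u^*$, and $\|u^k-u^{**}\|\le C\psi_k$. By Lemma 2.1, $u^{**}\in\mathcal S$. It is strictly complementary because it is near $u^*$.

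It remains to bound $\psi_k$ by the error. Clearly $\rho_k\le C\|u^k-u^{**}\|$. By Lemma 4.1(a), $\phi_k\le C(\|d^k\|+\rho_k)$, and

$$\|d^k\|\le2\|u^{k+1}-u^k\|\le2\|u^k-u^{**}\|+C\psi_k^2.$$

Thus $\psi_k\le C\|u^k-u^{**}\|$, and $\|u^{k+1}-u^{**}\|\le C\|u^k-u^{**}\|^2$. $\square$

The rule of [9] takes both $\mu$ and $t$ of order $\rho^2$. It satisfies (4.6) if $\rho/\underline g$ stays bounded. We show that the relaxation ensures this, whatever the constants in the rule.

**Corollary 4.3 (The rule of [9]).** *Suppose Assumptions* (A) *hold, let $K,M\ge1$, and let*

$$K^{-1}\rho_k\le1-\tau_{k+1}\le K\rho_k,\qquad\mu_{k+1}\le K\rho_k^2,\qquad K^{-1}\rho_k^2\le t_{k+1}\le K\rho_k^2.$$

*If $u^0$ is interior, sufficiently near $u^*$, and $\rho_0\le M\underline g_0$, then the conclusions of Theorem 4.2 hold.*

*Proof.* We choose $M_1$ and then $M_2$ so that the inequalities

$$e\le M_1\underline g,\qquad\rho\le M_2\underline g \tag{4.7}$$

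hold initially and are preserved. While they hold, (4.6) is satisfied with $2KM_2$ in place of $K$, and $\phi\le CM_2\rho$. The induction in Theorem 4.2 then keeps $u$ as near $u^*$ as we wish. So we may assume that Lemma 4.1 applies and that $\rho^2\le\underline g$. The constants below do not depend on $M_1$ or $M_2$.

By (2.2), $\Delta\le C\rho^2/\underline g$. Lemma 4.1(c) therefore gives

$$e^+\le\beta e+C\rho^2,\qquad\rho^+\le\beta\rho+C(1+M_1)\rho^2. \tag{4.8}$$

For $i\in J$ we have $|dw_i|\le C(g_i+\rho^2)$ and $|dy_i|\le C\rho$. For $i\in D$ we have $dw_i\,dy_i=(w_i-\hat w_i)(y_i-\hat y_i)\ge-C\rho^3$. In both cases,

$$g_i^+\ge\beta g_i+\tfrac12t-C_1\rho g_i \tag{4.9}$$

for a constant $C_1$. Step 3 gives a second bound,

$$g_i^+\ge\tfrac12\omega g_i\ge\rho g_i/(2K). \tag{4.10}$$

Here we used $y_i^+\ge y_i/2$ for $i\in J$ and $s_i\ge g_i/2$ for $i\in D$.

If $C_1\rho g_i\le t/4$, then (4.9) gives $g_i^+\ge\beta\underline g+\rho^2/(4K)$. Otherwise $g_i\ge\rho/(4KC_1)$, and (4.9) and (4.10) together give $g_i^+\ge c(\beta\rho+\rho^2)$. In either case, (4.7), (4.8) and $e\le C\rho$ imply $e^+\le M_1g_i^+$ when $M_1$ is large. They then imply $\rho^+\le M_2g_i^+$ when $M_2$ is large compared with $M_1$. $\square$

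### 4.3. The schedule of IPOPT-C.

Fix $1<\nu<2$, $\chi\ge0$ and $\theta>0$, and let

$$\mu_{k+1}=\mu_k^\nu,\qquad t_k=\chi\mu_k^\theta,\qquad\tau_k=1-\mu_k. \tag{4.11}$$

If $\chi=0$, we set $t_k=0$ and $\theta=\infty$. The experiments in [9] use $\nu=1.3$ with $\theta=1$ or $\theta=0.9$. Now $1-\tau$ may be far smaller than $\rho$, so (4.10) no longer keeps $\underline g$ large enough.

**Theorem 4.4 (Superlinear convergence for every relaxation).** *Suppose Assumptions* (A) *and* (4.11) *hold, and let $M\ge2$. Let $\mu_0>0$ and $\|u^0-u^*\|$ be sufficiently small, with $u^0$ interior and*

$$\rho_0\le M\varepsilon_0,\qquad\underline g_0\ge\varepsilon_0/M. \tag{4.12}$$

*In each of the following cases Algorithm 1 is well defined, and $z^k\to z^*$ Q-superlinearly.*

(i) *Let $\theta\le1$. Then $e_k$ and $\rho_k$ are $\Theta(t_k)$, and $u^k$ converges to a strictly complementary solution.*

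(ii) *Let $\theta>1$, and suppose that $u^0$ satisfies*

$$|w_iy_i-s_i|\ge g_i/M\quad\text{for some }i\in J. \tag{4.13}$$

*Then $u^k$ converges to a strictly complementary solution, and*

$$1-\alpha_{k+1}=\Theta(\mu_{k+1}/\mu_k),\quad g_i^k=\Theta(\mu_k),\quad e_k=\mathcal O(k\mu_k),\quad\rho_k=\mathcal O(k^2\mu_k).$$

*If $D\ne\emptyset$ or some $\bar x_j=0$, then $e_k=\Theta(k\mu_k)$.*

(iii) *Let $\theta>1$, $J=\emptyset$ and $w^0,y^0\ge(\mu_0/M)\mathbf 1$. Then every step is full, $e_k=\Theta(\mu_k)$, and $(\lambda_h,\lambda_x,\lambda_w,\lambda_y)^k$ converges to $(\bar\lambda_h,\bar\lambda_x,\bar\lambda_w,\bar\lambda_y)$. With $\kappa=\min(\theta,2/\nu)$, we have for all $i$ and all $k\ge1$*

$$c\,\mu_k^{\nu-\kappa}\le\lambda_{cc,i}^{k+1}-\lambda_{cc,i}^k\le C\,\mu_k^{\nu-\kappa}.$$

*Hence $\lambda_{cc}^k$ converges if $\theta<\nu$ or $\nu>\sqrt2$. Otherwise all its components tend to infinity.*

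*Proof.* Each case is an induction on $k$. We fix the constants in the induction hypothesis first and take $\mu_0$ small afterwards. For fixed $a,b>0$, the sum $\sum_k(k+1)^a\mu_k^b$ tends to zero with $\mu_0$. Unless stated otherwise, $c$ and $C$ may depend on the problem, $M$ and the schedule, but not on the constants in the induction hypothesis. The symbols $\mu,t,\varepsilon$ refer to index $k+1$.

*(A) Estimates common to* (i) *and* (ii). In both cases the induction hypothesis will imply that $\rho^2/\varepsilon$ and $\varepsilon/\underline g$ are bounded by terms of such small sums. Then Lemma 4.1 applies, and (2.2) gives

$$\|d\|+\beta\le C\varepsilon/\underline g. \tag{4.14}$$

The iterates thus remain near $u^*$ and converge. Lemma 4.1(c) becomes

$$e^+\le\beta e+C\varepsilon,\qquad\rho^+\le\beta\rho+C(1+e/\underline g)\varepsilon,\qquad g_i^+=\beta g_i+\alpha t+\mathcal O(\rho^2). \tag{4.15}$$

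Once $\rho_k\to0$ is known, the limit is a strictly complementary solution by Lemma 2.1.

*(B) Proof of* (i). Here $t_k=\Theta(\varepsilon_k)$ and $\varepsilon_{k+1}=\Theta(\varepsilon_k^\nu)$. The induction hypothesis is

$$\underline g\ge\varepsilon_k/M_0,\qquad e\le M_1\underline g,\qquad\rho\le M_2\underline g,\qquad\rho\le M_3\varepsilon_k.$$

It gives $\rho^2/\varepsilon\le CM_3^2\varepsilon_k^{2-\nu}$ and $\varepsilon/\underline g\le CM_0\varepsilon_k^{\nu-1}$, as required in (A). By (4.15), $\underline g^+\ge\beta\underline g+c\varepsilon$. The first three inequalities are therefore preserved if

$$M_0\ge1/c,\qquad M_1\ge C/c,\qquad M_2\ge C(1+M_1)/c.$$

By (4.14) and (4.15), $\rho^+\le C(1+M_1+M_2)\varepsilon$, which determines $M_3$. We choose the constants in this order, each also large enough for $k=0$. Since $c\,\underline g\le e\le C\rho$, part (i) follows.

*(C) Proof of* (ii): *the step is cut.* The induction hypothesis is (4.13) together with

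$$\max_ig_i\le2M^2\underline g,\qquad\mu_k/L\le\underline g\le L\mu_k,\qquad\rho\le L'(k+1)^2\underline g. \tag{4.16}$$

Put $\zeta_k=(\rho^2+t)/\mu$. Then

$$\zeta_k\le(LL')^2(k+1)^4\mu_k^{2-\nu}+t_{k+1}/\mu_{k+1},\qquad\varepsilon/\underline g\le2L\mu_k^{\nu-1}.$$

So (A) applies, and $\sum_k\zeta_k$ is as small as we wish.

Take a pair that satisfies (4.13), and drop its index on $w,y,s,a$ and their multipliers. By (3.3) and Lemma 4.1(a),

$$\lambda_w\hat w=\mu-wya+\mathcal O(\rho w),\qquad\lambda_s\hat s=\mu-sa+\mathcal O(\rho s).$$

By (3.2),

$$y\hat w+\hat s=t-w\,dy=\mathcal O(\zeta_k\mu). \tag{4.17}$$

Multiply the first equation by $s$ and the second by $wy$, and subtract. This eliminates $a$. Using (4.17) to eliminate $\hat s$, we find

$$(s\lambda_w+wy^2\lambda_s)\,\hat w=\mu(s-wy)+\mathcal O(g_i\zeta_k\mu).$$

The coefficient on the left is at most $Cg_i$, so (4.13) gives $|\hat w|\ge c\mu$. By (4.17), one of $\hat w$ and $\hat s$ is at most $-c\mu$. Both $w$ and $s$ are at most $C\underline g$, by (4.16). Hence $r\le-c\mu/\underline g$. With (3.4) and (4.14) we obtain

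$$c\mu/\underline g\le\beta\le C\mu/\underline g. \tag{4.18}$$

*(D) Proof of* (ii): *the cut renews the hypothesis.* By (4.15) and (4.18),

$$g_i^+=\beta g_i\,(1+\mathcal O(\zeta_k))\qquad\text{for all }i. \tag{4.19}$$

Initially $\max_ig_i\le M^2\underline g$. Since $\sum_k\zeta_k$ is small, (4.19) changes the quotients $g_i/g_l$ by a total factor of at most two. This preserves the first inequality in (4.16). Equations (4.18) and (4.19) give $c\mu\le\underline g^+\le C\mu$, which determines $L$. Dividing (4.15) by $\underline g^+$ gives

$$\frac{e^+}{\underline g^+}\le(1+C\zeta_k)\Big(\frac e{\underline g}+C\Big),\qquad\frac{\rho^+}{\underline g^+}\le(1+C\zeta_k)\Big(\frac\rho{\underline g}+C+C\frac e{\underline g}\Big).$$

Summation gives $e_k\le C(k+1)\underline g_k$, and then $\rho_k\le C(k+1)^2\underline g_k$. This determines $L'$.

It remains to recover (4.13). We have $\rho\le\rho^2/\underline g\le\zeta_k\mu/\underline g$, whereas $r\le-c\mu/\underline g$. By Lemma 4.1(b), the least ratio must therefore belong to $w_l$ or $s_l$ for some $l\in J$. That variable is multiplied by $\omega=\mu$. Since $y_l^+\le2y_l$ and $g_l^+\ge\mu/L$,

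$$\min(w_l^+y_l^+,\,s_l^+)\le2\mu g_l\le2Lg_l\,g_l^+\le\tfrac14g_l^+.$$

Thus $|w_l^+y_l^+-s_l^+|\ge g_l^+/2$, and the induction is complete.

For the lower bound, let $z_j$ be a variable covered by (4.4). Then $\hat z_j\ge c\mu$, so $z_j^+\ge\beta z_j+c\mu$. By (4.18) and (4.19),

$$z_j^+/\underline g^+\ge(1-C\zeta_k)(z_j/\underline g+c).$$

Hence $e_k\ge z_j^k\ge ck\mu_k$. In all cases $e_k\ge c\,\underline g_k\ge c\mu_k$, so the convergence is Q-superlinear.

*(E) Proof of* (iii): *the step.* The multipliers may now leave every bounded set, so we argue without Lemma 4.1. Write $\sigma=\mu_k$, so that $\mu=\sigma^\nu$. We have $1<\kappa\le2/\nu<2$ and $t+\sigma^2=\Theta(\mu^\kappa)$. Put $\gamma=(1+\nu-\kappa)/\nu<1$. Then

$$\nu(1+\gamma-\nu)\ge1+2\nu-\frac2\nu-\nu^2=\frac{(\nu^2-1)(2-\nu)}\nu>0. \tag{4.20}$$

Let $\xi=(x,\lambda_h,\lambda_x)$, and let $\bar\xi$ be its value on $\mathcal S$. Put

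$$E=\|(\xi-\bar\xi,w,y)\|,\qquad\hat E=\|(\hat\xi-\bar\xi,\hat w,\hat y)\|.$$

The induction hypothesis is that, for all $i$,

$$\begin{gathered}E,\ s_i,\ |\lambda_{cc,i}-\lambda_{s,i}|\le L\sigma,\qquad w_i,y_i\ge\sigma/L,\qquad s_i\ge\sigma^\kappa/L_1,\\ \lambda_{s,i}\le\sigma^{1-\kappa},\qquad\|(\lambda_w-\bar\lambda_w,\ \lambda_y-\bar\lambda_y)\|\le L_2\sigma^\gamma.\end{gathered} \tag{4.21}$$

It holds for $k=0$ by Lemma 2.1, (4.12) and the bounds on $w^0,y^0$. From here on, $c$ and $C$ may depend on $L$ and $L_1$ but not on $L_2$. We write $o(1)$ for a term bounded by a constant times a positive power of $\sigma$.

The components $(\nabla_x\mathcal L,\,h,\,X\lambda_x)$ of $F$ depend only on $(\xi,w,y)$. Their Jacobian with respect to $\xi$ is nonsingular at the solution, by the argument of Lemma 2.1 applied with $w=y=0$. The corresponding rows of (3.1) therefore give

$$\hat E\le C_0(\mu+E^2+\|\hat w\|+\|\hat y\|), \tag{4.22}$$

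where $C_0$ depends only on the problem.

Fix a pair and drop its index. By (3.2), $|\hat s|\le C(\mu^\kappa+\sigma\hat E)$. Since $\sigma^{1-\kappa}\mu^\kappa=\mu(\mu/\sigma)^{\kappa-1}$, (3.3) gives

$$s\,d\lambda_s=\mu-\lambda_s\hat s=\mu+o(1)(\mu+\hat E). \tag{4.23}$$

The row of (3.1) for $\nabla_s\mathcal L$ says that $\hat\lambda_{cc}=\hat\lambda_s$. Since $\sigma\le\sigma^{-\kappa}\mu$, it follows that $|d\lambda_{cc}|\le C\sigma^{-\kappa}(\mu+\hat E)$. The row for $\nabla_w\mathcal L$ gives

$$\hat\lambda_w-\bar\lambda_w=y\,d\lambda_{cc}+\lambda_{cc}\hat y+\mathcal O(E^2+\hat E).$$

Therefore

$$|\hat\lambda_w-\bar\lambda_w|\le C\sigma^{1-\kappa}(\mu+\hat E). \tag{4.24}$$

Using (3.3), (4.21) and then (4.20), we get

$$|\lambda_w\hat w-\mu|=w|\hat\lambda_w-\lambda_w|\le C\sigma^{2-\kappa}(\mu+\hat E)+LL_2\sigma^{1+\gamma}=o(1)(\mu+\hat E). \tag{4.25}$$

The same estimates hold with $w$ and $y$ exchanged.

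Substitution in (4.22) yields $\hat E\le C_0'\mu$, where $C_0'$ depends only on the problem. For the homogeneous system, all terms not containing the unknowns are absent from this chain of estimates. It then bounds the $(\xi,w,y)$ part of a null vector by $o(1)$ times itself. That part vanishes, and so do the remaining components, by the rows just used. Thus $F'(u)$ is nonsingular.

*(F) Proof of* (iii): *completing the induction.* From (4.25), (3.2) and (4.23) we now have, for each pair,

$$\hat w=\frac{(1+o(1))\mu}{\bar\lambda_w},\quad\hat y=\frac{(1+o(1))\mu}{\bar\lambda_y},\quad\hat s=t+(1+o(1))wy=\Theta(\mu^\kappa),\quad d\lambda_s=\frac{(1+o(1))\mu}s. \tag{4.26}$$

The ratios of $w$ and $y$ are at least $c\mu/\sigma$, and that of $s$ is at least $c\sigma$. By (3.3), the components of $x$ and $\lambda_x$ that vanish at the solution have values $\Theta(\mu)$ at $\hat u$. Their ratios are thus at least $c\mu/\sigma$. All other ratios exceed $1/2$. Hence $r\ge\mu=\omega$, and the step is full.

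We can now verify (4.21) at the new iterate. The bound $\hat E\le C_0'\mu$ and the first two formulas in (4.26) determine $L$. The third formula gives $\hat s\le L\mu$ and then determines $L_1$. By (4.24), $|\hat\lambda_w-\bar\lambda_w|\le C\sigma^{1+\nu-\kappa}=C\mu^\gamma$, and likewise for $\lambda_y$, which determines $L_2$. Finally,

$$\hat\lambda_{cc}=\hat\lambda_s\le\sigma^{1-\kappa}+C\sigma^{\nu-\kappa}\le\mu^{1-\kappa}.$$

This completes the induction.

For $k\ge1$ we have $s_i^k=\Theta(\mu_k^\kappa)$ and $\lambda_{cc}^k=\lambda_s^k$. The last formula in (4.26) then gives the stated increments. They are summable exactly when $\kappa<\nu$, that is, when $\theta<\nu$ or $\nu>\sqrt2$. $\square$

**Remark 4.5 (Initialization).** The starting conditions can be enforced without knowing $J$ or $D$. Let $u$ be any interior point sufficiently near any primal-dual solution in $\mathcal S$, which need not be strictly complementary.

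1. Add $\sum_iv^i(z)$ to $u$. By (A3), the result is near a strictly complementary solution, which we take as $u^*$.
2. Let $p$ be the value of $\rho$ at this point. Add $p$ to every $w_i$ and $y_i$, and then set $s_i=3w_iy_i+p$.
3. For the schedule (4.11), choose $\mu_0$ so that $\varepsilon_0=p$.

By (2.2), the second operation moves the point by $\mathcal O(p)$. It gives $\rho_0=\mathcal O(p)$, $\underline g_0\ge p$, $\phi_0=\mathcal O(p)$, $w_i,y_i\ge p$ and $s_i-w_iy_i\ge g_i/2$. So the starting conditions of all three results hold, with $M$ depending only on the problem and $u^*$.

**Remark 4.6 (Inner iterations).** IPOPT-C reduces $\mu$ once the residual of the barrier equations is below $\delta_\mu\mu^{\nu_\epsilon}$. At $u^k$ that residual is at most $\rho_k+\varepsilon_k$. In cases (i) and (ii), for small $\mu_0$, the test is therefore passed after every step if $\nu_\epsilon<\min(1,\theta)$. A tolerance proportional to $\mu$ is eventually missed when $e_k=\Theta(k\mu_k)$. Theorem 4.4 does not cover the extra steps that this would cause.

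## 5. Examples.

Both examples use the problem

$$\min\ Rx+w\quad\text{s.t.}\quad y-1=0,\quad x\ge0,\quad0\le w\perp y\ge0, \tag{5.1}$$

with scalar variables and $R>0$. It satisfies Assumptions (A), also in the form stated in [9]. We take $u^*$ with

$$x=w=s=0,\quad y=1,\quad\lambda_h=\lambda_y=0,\quad\lambda_x=R,\quad\lambda_{cc}=\lambda_s=1,\quad\lambda_w=2.$$

### 5.1. Condition (4.13) cannot be omitted.

Use (4.11) with $\chi=0$. Start from $u^*$ with $x,w,s,\lambda_y$ replaced by $\mu_0$. Then (4.12) holds for a fixed $M$, but $wy=s$.

At every step $dy=d\lambda_x=0$ and $d\lambda_w=d\lambda_s=d\lambda_{cc}=a$. As long as $w=s$, equations (3.2) and (3.3) give

$$\hat w+\hat s=0,\qquad\lambda_w\hat w=\mu-wa=\lambda_s\hat s.$$

Hence $\hat w=\hat s=0$ and $a=\mu/w$. All other ratios are positive, so $\alpha=\tau$ and $w^k=s^k=\mu_0\mu_1\cdots\mu_k$. Since $\nu<2$,

$$\lambda_{cc}^{k+1}-\lambda_{cc}^k=\tau_{k+1}\,\mu_0^{\,\nu^{k+1}-(\nu^{k+1}-1)/(\nu-1)}\longrightarrow\infty.$$

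### 5.2. The modified step can stall.

The modification implemented in [9] replaces (3.3) by

$$\lambda_j\,dz_j+(z_j+\eta\lambda_j)\,d\lambda_j=\mu-z_j\lambda_j. \tag{5.2}$$

We use the parameter orders of the local analysis in [9], with a step length in place of the projection. The step lengths then turn out to be summable, as in the example of Wächter and Biegler [12]. Here this happens arbitrarily close to a solution.

**Proposition 5.1 (Stalling).** *Let $K\ge1$ and $R=64K^2$. Apply to* (5.1) *the direction defined by* (5.2)*, with*

$$0\le\mu,t\le K\rho^2,\qquad K^{-1}\rho\le\eta\le K\rho,$$

*and with any nonnegative step lengths that keep the iterates interior. Every neighborhood of $u^*$ contains a nonempty open set of interior starting points, with $\rho\le3\underline g$, from which the iterates converge to a point where $F\ne0$.*

*Proof.* For small $p>0$, let $u_p$ be $u^*$ with $w=s=\lambda_y=p/4$ and $\lambda_x=R-p$. At this point $\rho=p=2\underline g$. Choose a closed ball $\mathcal B$ about $u_p$ on which

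$$p/2\le\rho\le2p,\qquad\rho\le3\underline g,\qquad R/2\le\lambda_x\le R-p/2,$$

and on which all components of $(z,\lambda_z)$ other than $x$ are positive.

The modified matrix is nonsingular on $\mathcal B\cap\{x\ge0\}$. Indeed, a null vector has $d\lambda_x=dx=dy=d\lambda_y=0$, $d\lambda_w=y\,d\lambda_{cc}$ and $d\lambda_s=d\lambda_{cc}$. The equations $y\,dw+ds=0$ and (5.2) then give

$$\Big(\frac{y^2w}{\lambda_w}+\frac s{\lambda_s}+\eta(y^2+1)\Big)d\lambda_{cc}=0,$$

so all components vanish. By compactness, $\|d\|\le C_p$ on this set for all admissible parameters.

On the same set $d\lambda_x=R-\lambda_x\ge p/2$. By (5.2),

$$dx=-x+\frac{\mu-x\,d\lambda_x}{\lambda_x}-\eta\,d\lambda_x\le\frac{8Kp^2}R-\frac{p^2}{4K}=-\frac{p^2}{8K}.$$

Since $x$ stays positive, the step lengths taken in $\mathcal B$ sum to at most $8Kx^0/p^2$. The total movement is therefore at most $8KC_px^0/p^2$. If $u^0$ is an interior point close enough to $u_p$, the iterates remain in $\mathcal B$ and converge. At their limit $\rho\ge p/2$. $\square$

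From the same starting points, the unmodified method converges Q-quadratically with the parameters of Corollary 4.3. The proposition does not contradict [9, Theorem 4.5], which uses the projection. It shows that the estimate $1-\alpha=\mathcal O(\rho)$, observed experimentally in [9, §5.1], does not follow from the hypotheses of that theorem.

## 6. Conclusions.

Under Assumptions (A) and the stated starting conditions, the ordinary primal-dual iteration converges rapidly on an MPCC with or without relaxation. The size of the multiplier step is controlled by the residual $Wy+s$. A relaxation can keep that residual large enough. Under the schedule (4.11), so can the fraction-to-the-boundary rule, provided one pair is not biactive. If all pairs are biactive and there is no relaxation, the multipliers converge exactly when $\nu>\sqrt2$. This threshold lies between the value $1.3$ used in [9] and the value $1.5$ used in IPOPT [13].

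The results are local and assume exact arithmetic and a common primal and dual step length. By (2.1) the Newton matrices still become ill conditioned, and we have not studied rounding errors or run numerical tests. Separate step lengths and the interaction with a line search remain to be analyzed.
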